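# A short convergence proof for an interior proximal method for pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh, Tuan and Long introduced a method for equilibrium problems on polyhedra that combines an interior proximal step, an Armijo linesearch and a projection of the starting point. We give a short, self-contained proof of their main theorem: if the bifunction is continuous, pseudomonotone and convex in its second argument, and a solution exists, then the iterates converge to the solution nearest to the starting point. The proof uses no subgradients and no case distinction on the step sizes, and it dispenses with their two hypotheses on subdifferentials. The proximal distance is extended by continuity to the boundary of the polyhedron, which the iterates can reach.

**MSC:** 65K10; 90C25

**Keywords:** equilibrium problem; pseudomonotone bifunction; interior proximal function; Armijo linesearch

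## 1 Introduction

Let $C\subseteq\mathbb R^n$ be closed and convex, and let $f:C\times C\to\mathbb R$ satisfy $f(x,x)=0$ for all $x\in C$. The equilibrium problem $\mathrm{EP}(f,C)$ [1] asks for a point $x^*\in C$ with
$$f(x^*,y)\ge 0\qquad\forall y\in C.$$
We write $S$ for its solution set. Variational inequalities correspond to $f(x,y)=\langle F(x),y-x\rangle$. We use the following assumptions.

- **A₁.** $C=\{x:Ax\le b\}$, where $A$ is a $p\times n$ matrix of rank $n$, and $Ax<b$ for some $x$.
- **A₂.** $f(x,\cdot)$ is convex on $C$ for every $x\in C$.
- **A₃.** $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **A₄.** $f$ is continuous on $C\times C$.
- **A₅.** $S\ne\emptyset$.

Quoc, Muu and Nguyen [2] carried the extragradient method over to $\mathrm{EP}(f,C)$ and used a linesearch to avoid Lipschitz-type conditions. Nguyen, Strodiot and Nguyen [3] and Anh and Kim [4] studied variants with an interior proximal distance. A separate idea, due to Haugazeau [5] and developed by Solodov and Svaiter [6], is to project the starting point $x^0$ at every iteration, which steers the iterates to the nearest solution. For variational inequalities, Wang, Xiu and Zhang [7] used such a scheme to detect whether a solution exists.

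Anh, Tuan and Long [8] combined these devices. Their main result [8, Theorem 3.3] states that the iterates converge to $\Pr_S(x^0)$. Besides A₁–A₅, they assume that each $f(x,\cdot)$ is subdifferentiable and that $x\mapsto\partial f(x,\cdot)(x)$ is upper semicontinuous. Their proof encloses each cut in a subgradient half-space, bounds the subgradients, and estimates the distance to that half-space. It then separates two cases, according to whether the step sizes tend to zero, and appeals to continuity of the proximal map.

The closest later analysis we know is that of Deng, Hu and Fang [9]. They treat a related method, with a quadratic distance and subgradient cuts, for nonmonotone problems in Hilbert space. They also bound subgradients and separate the two cases. In addition, they quote lemmas on the stability of subdifferentials, the boundedness of proximal points and the auxiliary problem principle.

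The purpose of this paper is to prove the theorem of [8] more simply, under A₁–A₅ alone. Two observations do the work.

1. The entropic part of the distance lies between zero and a quadratic. The proximal step therefore satisfies one inequality that contains no logarithm and survives limits. This inequality justifies the stopping rule, terminates the linesearch and identifies the limit as a solution.
2. If one passes to the limit before estimating anything, one application of convexity replaces both the subgradient estimates and the two cases.

Apart from basic facts on compactness, strongly convex minimization and projections, the proof quotes nothing. Several of its ingredients are known. Lemma 3.2 is the standard argument of [5, 6], and inequality (3.1) adapts the usual proximal inequality (see [9, Proposition 1]). Working with a closed relation is in the spirit of Zangwill [10]. Yen and Muu [11] also pass to the limit in function values at the linesearch points, for a different method and with the help of normal subgradients.

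Section 2 states the algorithm. Section 3 proves the convergence theorem and then treats the case $S=\emptyset$. Section 4 applies the result to a Cournot–Nash model.

## 2 The algorithm

Let $a_i$ be the rows of $A$, put $l_i(x)=b_i-\langle a_i,x\rangle$, and fix $\mu\in(0,1)$. For $s,t\ge0$ define
$$e(s,t)=t\,(s\log s)-s\,(t\log t)-st+t^2,\qquad 0\log0:=0 .$$
This function is continuous, and it is convex in $s$. For $s,t>0$ it equals $t^2\left(\frac st\log\frac st-\frac st+1\right)$. The distance of [8] is
$$D(y,x)=\tfrac12\|A(y-x)\|^2+\mu E(y,x),\qquad E(y,x)=\sum_{i=1}^p e\big(l_i(y),l_i(x)\big).\tag{2.1}$$
The inequalities $1-t/s\le\log(s/t)\le s/t-1$ give $0\le e(s,t)\le(s-t)^2$ for $s,t>0$, and by continuity for $s,t\ge 0$. Hence
$$0\le E(y,x)\le\|A(y-x)\|^2\qquad\forall x,y\in C.\tag{2.2}$$

Let $\bar A$ be a nonsingular $n\times n$ submatrix of $A$, so that $\|v\|\le\|\bar A^{-1}\|\,\|Av\|$ for all $v$. Fix $\beta>0$ and put
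$$\lambda=\frac\beta2,\qquad c=\frac{\beta}{2\|\bar A^{-1}\|^2}.$$

**Algorithm 2.1** ([8]). Take $x^0\in C$, $\sigma\in(0,c)$ and $\gamma\in(0,1)$. For $k=0,1,\dots$ perform the following steps.

*Step 1.* Compute
$$y^k=\arg\min\{f(x^k,y)+\lambda D(y,x^k):y\in C\}.$$
Stop if $y^k=x^k$. Otherwise let $m_k$ be the least integer $m\ge0$ such that
$$f\big(x^k+\gamma^m(y^k-x^k),\,y^k\big)\le-\sigma\|x^k-y^k\|^2,\tag{2.3}$$
and put $t_k=\gamma^{m_k}$ and $z^k=(1-t_k)x^k+t_ky^k$.

*Step 2.* Compute $x^{k+1}=\Pr_{C_k\cap H_k}(x^0)$, where
$$C_k=\{u\in C:f(z^k,u)\le0\},\qquad H_k=\{u\in\mathbb R^n:\langle u-x^k,x^0-x^k\rangle\le0\}.$$

The point $y^k$ exists and is unique, because the objective is continuous and strongly convex. The set $C_k\cap H_k$ is closed and convex, so Step 2 can be performed whenever this set is nonempty.

**Remark 2.2.** In [8], $D(y,x)$ is undefined for $x$ on the boundary of $C$, and it is $+\infty$ for $y$ on the boundary. Step 2 can produce boundary points (Example 4.1), so we use the continuous extension (2.1). A minimizer of a continuous function over $\operatorname{int}C$ also minimizes it over $C$. Thus every run that is defined under the convention of [8] is a run of Algorithm 2.1.

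The weight $\lambda=\beta/2$ is the one in the statement of the algorithm in [8]. Some proofs there use the weight $\beta$. That version is covered by replacing $\beta$ with $2\beta$.

## 3 Convergence results

Throughout this section A₁–A₄ hold. Let $\Gamma$ be the set of pairs $(x,y)\in C\times C$ such that
$$f(x,y)\le f(x,u)+\lambda\langle A(y-x),A(u-y)\rangle+\lambda\mu\|A(u-x)\|^2\qquad\forall u\in C.\tag{3.1}$$
By A₄, $\Gamma$ is closed. Taking $u=x$ gives
$$f(x,y)\le-\lambda\|A(x-y)\|^2\le-c\|x-y\|^2\qquad\forall (x,y)\in\Gamma.\tag{3.2}$$

**Lemma 3.1.**

(i) *$(x^k,y^k)\in\Gamma$.*

(ii) *If $(x,y)\in\Gamma$ and $f(x,y)\ge-\sigma\|x-y\|^2$, then $x\in S$.*

(iii) *If $y^k=x^k$, then $x^k\in S$. Otherwise $m_k$ exists and $m_k\ge1$.*

*Proof.* (i) Write $x=x^k$ and $y=y^k$. The function $h=f(x,\cdot)+\lambda\mu E(\cdot,x)$ is convex, and $y$ minimizes $h+\frac\lambda2\|A(\cdot-x)\|^2$ over $C$. Compare $y$ with $y+s(u-y)$, where $u\in C$ and $0<s\le1$. Using convexity of $h$ and dividing by $s$, we get
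$$0\le h(u)-h(y)+\lambda\langle A(y-x),A(u-y)\rangle+\tfrac{\lambda s}2\|A(u-y)\|^2 .$$
Let $s\downarrow0$. By (2.2), $h(y)\ge f(x,y)$ and $h(u)\le f(x,u)+\lambda\mu\|A(u-x)\|^2$. This gives (3.1).

(ii) Since $\sigma<c$, (3.2) forces $y=x$. Apply (3.1) at the point $x+s(u-x)$, where $u\in C$ and $0<s\le1$. By convexity,
$$0\le sf(x,u)+s^2\lambda\mu\|A(u-x)\|^2 .$$
Dividing by $s$ and letting $s\downarrow0$ gives $f(x,u)\ge0$.

(iii) The first claim follows from (i) and (ii). If $y^k\ne x^k$, then $f(x^k,y^k)<-\sigma\|x^k-y^k\|^2$ by (3.2), so (2.3) holds for large $m$ by continuity. It fails for $m=0$, because $f(y^k,y^k)=0$. ∎

Next we turn to Step 2. Expanding the square shows that
$$\|u-x^k\|^2+\|x^k-x^0\|^2\le\|u-x^0\|^2\qquad\forall u\in H_k.\tag{3.3}$$

**Lemma 3.2.** *If A₅ holds, then Algorithm 2.1 is well defined, and $S\subseteq H_k$ for every iterate $x^k$.*

*Proof.* We have $H_0=\mathbb R^n$. Suppose that $S\subseteq H_k$ and that the algorithm does not stop at $x^k$. Each $u\in S$ satisfies $f(u,z^k)\ge0$, so $u\in C_k$ by A₃. Thus $C_k\cap H_k$ contains $S$, and $x^{k+1}$ exists. The variational characterization of the projection says precisely that $C_k\cap H_k\subseteq H_{k+1}$. Hence $S\subseteq H_{k+1}$. ∎

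**Theorem 3.3.** *Under A₁–A₅, the set $S$ has a unique point $\Pr_S(x^0)$ nearest to $x^0$. Algorithm 2.1 either stops at this point or generates a sequence $\{x^k\}$ that converges to it.*

*Proof.* By Lemma 3.2, (3.3) holds for all $u\in S$. If the algorithm stops at $x^k$, then $x^k\in S$, and (3.3) shows that $x^k$ is the unique nearest point. So assume that it does not stop. Then (3.3), with any $u\in S$, shows that $\rho_k:=\|x^k-x^0\|$ is bounded.

*(a) Compactness.* Since $x^{k+1}\in H_k$, (3.3) gives
$$\|x^{k+1}-x^k\|^2\le\rho_{k+1}^2-\rho_k^2 .$$
Hence $\rho_k$ increases to a finite limit $\rho$, and $x^{k+1}-x^k\to0$.

Let $M$ bound $|f|$ on $K\times K$, where $K=\{u\in C:\|u-x^0\|\le\rho+1\}$. If $\delta:=\|y^k-x^k\|\ge1$, then $v=x^k+(y^k-x^k)/\delta$ lies in $K$. By convexity and (3.2),
$$-M\le f(x^k,v)\le f(x^k,y^k)/\delta\le-c\delta .$$
So $\{y^k\}$ is bounded too. Along a subsequence, therefore, $(x^k,y^k,t_k)\to(x,y,t)$, with $(x,y)\in\Gamma$ and $t\in[0,1]$. Along the same subsequence, $x^{k+1}\to x$ and $z^k\to z:=(1-t)x+ty$.

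*(b) The point $x$ is a solution.* In the limit, $x^{k+1}\in C_k$ gives $f(z,x)\le0$, and (2.3) gives $f(z,y)\le-\sigma\|x-y\|^2$. By convexity,
$$0=f(z,z)\le(1-t)f(z,x)+tf(z,y)\le-t\sigma\|x-y\|^2 .$$
Thus $t(y-x)=0$. Consequently the last rejected trial point, $w^k=x^k+(t_k/\gamma)(y^k-x^k)$, tends to $x$ along the subsequence. (This point exists because $m_k\ge1$.) Its rejection means that $f(w^k,y^k)>-\sigma\|x^k-y^k\|^2$. In the limit $f(x,y)\ge-\sigma\|x-y\|^2$, so $x\in S$ by Lemma 3.1(ii).

*(c) Convergence.* We have $\|x-x^0\|=\rho$. Taking $u=x\in S$ in (3.3) gives
$$\|x-x^k\|^2\le\rho^2-\rho_k^2\to0,$$
so the whole sequence converges to $x$. Letting $k\to\infty$ in (3.3) now yields $\|u-x\|^2+\|x-x^0\|^2\le\|u-x^0\|^2$ for every $u\in S$. Hence $x$ is the unique point of $S$ nearest to $x^0$. ∎

This completes the proof of the main theorem of [8]. The same argument gives the companion result [8, Theorem 3.5]. For that result only, we quote a special case of Ky Fan's inequality.

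**Lemma 3.4** ([12]). *Let $P\subseteq\mathbb R^n$ be nonempty, compact and convex. Let $g:P\times P\to\mathbb R$ be continuous, convex in its second argument and zero on the diagonal. Then some $u\in P$ satisfies $g(u,v)\ge0$ for all $v\in P$.*

**Theorem 3.5.** *If A₁–A₄ hold and $S=\emptyset$, then Algorithm 2.1 is well defined, never stops, and $\|x^k-x^0\|\to\infty$.*

*Proof.* By Lemma 3.1(iii), Step 1 can always be performed and never stops the algorithm. Suppose that $z^0,\dots,z^k$ have been generated. Lemma 3.4, applied to their convex hull, gives $u\in C$ with $f(u,z^j)\ge0$ for all $j\le k$. By A₃, $u\in C_j$ for all $j\le k$. Since $H_0=\mathbb R^n$ and $C_j\cap H_j\subseteq H_{j+1}$ for $j<k$, we obtain $u\in C_k\cap H_k$. So $x^{k+1}$ exists.

By (3.3), $\|x^k-x^0\|$ is nondecreasing. Parts (a) and (b) above use A₅ only through the existence and boundedness of $\{x^k\}$. If the sequence were bounded, they would therefore produce a point of $S$. ∎

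## 4 Application to a Cournot–Nash model

Suppose that $n$ firms choose outputs $x_i\ge0$ and sell at the price $a-Q(x)$, where $Q(x)=\sum_ix_i$. Firm $i$ has a continuous convex cost $h_i:[0,\infty)\to\mathbb R$. Take $A=-I$ and $b=0$. The firms' optimality conditions show that the Nash equilibria are the solutions of $\mathrm{EP}(f,C)$ for
$$f(x,y)=\sum_{i=1}^n\Big[\big(x_i+Q(x)-a\big)(y_i-x_i)+h_i(y_i)-h_i(x_i)\Big].$$
Since $f(x,y)+f(y,x)=-\|x-y\|^2-(Q(x)-Q(y))^2\le0$, assumptions A₁–A₄ hold. So does A₅, because the minimizer over $C$ of the strongly convex function $\frac12\|x\|^2+\frac12Q(x)^2-aQ(x)+\sum_ih_i(x_i)$ is a solution.

Theorem 3.3 therefore applies. It covers costs such as $h_i(s)=s\log s$, which are not subdifferentiable at $0$ and so fall outside the hypotheses of [8].

The following example shows why $D$ must be defined on the boundary, even when $x^0$ is interior.

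**Example 4.1.** Let $n=2$ and $h_i(s)=as$. Then $f(x,y)=\langle F(x),y-x\rangle$ with $F(x)=(2x_1+x_2,\;x_1+2x_2)$. Choose $\beta=8$, $\sigma=1$, $\gamma=\mu=\frac12$ and $x^0=(0.01,1)$.

The coordinate $y_i^0$ is the zero of the increasing function
$$s\mapsto F_i(x^0)+4(s-x_i^0)+2x_i^0\log(s/x_i^0).$$
Checking signs gives $0<y_1^0<0.01$ and $0.6<y_2^0<0.7$. At the midpoint $z=(x^0+y^0)/2$ we have $0.8<F_1(z)<0.87$ and $1.6<F_2(z)<1.71$. Hence
$$-f(z,y^0)=\langle F(z),x^0-z\rangle>0.24>\|x^0-y^0\|^2,$$
so $z^0=z$.

The projection of $x^0$ onto the half-plane $\{u:\langle F(z),u-z\rangle\le0\}$ is $x^0-\alpha F(z)$, with $\alpha>0.24/(0.87^2+1.71^2)>0.06$. Its first coordinate is negative. If $x^1$ were interior to $C$, it would be a local, hence global, minimizer of the distance to $x^0$ over that half-plane, and so would equal this projection. Therefore $x^1$ lies on the boundary of $C$.

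## 5 Conclusion

Under A₁–A₅, the method of Anh, Tuan and Long, with its distance extended continuously to the boundary, converges to the solution nearest to the starting point. The proof rests on the proximal inequality (3.1), the projection inequality (3.3) and one convergent subsequence. The method computes no subgradients, and its analysis needs none.

## References

1. Blum, E, Oettli, W: From optimization and variational inequalities to equilibrium problems. Math. Stud. **63** (1994)
2. Quoc, TD, Muu, LD, Nguyen, VH: Extragradient algorithms extended to equilibrium problems. Optimization **57**, 749–776 (2008)
3. Nguyen, TTV, Strodiot, JJ, Nguyen, VH: The interior proximal extragradient method for solving equilibrium problems. J. Glob. Optim. **44**, 175–192 (2009)
4. Anh, PN, Kim, JK: An interior proximal cutting hyperplane method for equilibrium problems. J. Inequal. Appl. **2012**, 99 (2012)
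5. Haugazeau, Y: Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris (1968)
6. Solodov, MV, Svaiter, BF: Forcing strong convergence of proximal point iterations in a Hilbert space. Math. Program. **87**, 189–202 (2000)
7. Wang, YJ, Xiu, NH, Zhang, JZ: Modified extragradient method for variational inequalities and verification of solution existence. J. Optim. Theory Appl. **119**, 167–183 (2003)
8. Anh, PN, Tuan, PM, Long, LB: An interior approximal method for solving pseudomonotone equilibrium problems. J. Inequal. Appl. **2013**, 156 (2013)
9. Deng, L, Hu, R, Fang, Y: A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces. arXiv:2006.04022 (2020)
10. Zangwill, WI: Nonlinear Programming: A Unified Approach. Prentice-Hall, Englewood Cliffs (1969)
11. Yen, LH, Muu, LD: An extragradient algorithm for quasiconvex equilibrium problems without monotonicity. arXiv:2112.03483 (2021)
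12. Fan, K: A minimax inequality and applications. In: Shisha, O (ed.) Inequalities III, pp. 103–113. Academic Press, New York (1972)
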